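\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\A}{\hat{\bm{A}}}
\newcommand{\matH}{\bm{H}}
\newcommand{\matW}{\bm{W}}
\newcommand{\matU}{\bm{U}}
\newcommand{\matX}{\bm{X}}
\newcommand{\matM}{\bm{M}}
\newcommand{\matVp}{\bm{V}_{P}}
\newcommand{\vth}{\bm{\theta}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}_V}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Definition]{definition}

\title{Generalization Bounds for Spectral GNNs via a Fixed Filter Bank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martirosyan et al.\ recently bounded the Gaussian complexity of deep spectral graph neural networks by transporting the network to the graph Fourier domain. We give a shorter proof of their main theorem, with the same hypotheses and constants. Once the filter coefficients are absorbed into the weights, each layer consists of one fixed linear map followed by an ordinary dense layer. The two spectral quantities in the theorem are the norm of this map and the norm of its value on the input, so the bound is a product of norms. The linear and Jacobian bounds follow from the same factorization. We also derive the resulting generalization bound without Rademacher or Gaussian averages, and with a smaller complexity term.
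\end{abstract}

\section{Introduction}

Spectral Graph Neural Networks (GNNs) alternate learnable polynomial graph filters with feature maps and nonlinearities \citep{defferrard2016}. \citet{martirosyan2026} studied how their generalization depends on depth, polynomial basis and input spectrum. The main result of that work, the Data-Dependent FTGC Bound, controls the Full Transductive Gaussian Complexity (FTGC) of these networks on a fixed graph.

The original proof diagonalizes the learnable filters. This changes the activation, so a transformed activation is introduced, together with a lemma on its Lipschitz constant. A second lemma transfers the complexity between the two domains. The filters are then estimated twice, by an operator norm in the deep layers and by an entrywise expansion in the first. Reaching the generalization gap takes three more tools: a transductive Rademacher bound, the contraction principle, and a Rademacher--Gaussian comparison.

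In this paper, we move the filter coefficients into the weight matrix, which leaves no learnable filter to estimate. Our contributions are:
\begin{itemize}
  \item We prove the main theorem from one identity for a fixed linear map and one inequality shared by all layers (Theorem~\ref{thm:main}, App.~\ref{app:main}). The proof uses no auxiliary lemma and no result from learning theory.
  \item We bound the generalization gap by comparing each network with the zero predictor (Theorem~\ref{thm:gap}). Cauchy--Schwarz and Hoeffding's inequality for a single sample mean replace the three tools above.
  \item We recover the linear and Jacobian bounds of \citet{martirosyan2026} in a few lines each (Theorems~\ref{thm:linear} and~\ref{thm:jacobian}).
\end{itemize}

\section{Related Work}

Two lines of work are relevant: complexity bounds in the transductive setting, and descriptions of convolutions by filter banks.

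\paragraph{Transductive Complexity Bounds.}
The closest work is \citet{martirosyan2026}, to whom Theorems~\ref{thm:main}, \ref{thm:linear} and~\ref{thm:jacobian} are due. We know of no other proof of their main theorem. We keep their reduction of the complexity to the output norm, and their use of rotation invariance for the equality in the statement. Our proof of Theorem~\ref{thm:linear} condenses their Kronecker lifting and ends with the standard estimate for linear classes \citep{bartlett2002}. Their generalization bound, like that of \citet{esser2021}, rests on the Transductive Rademacher Complexity (TRC) of \citet{elyaniv2009}. Other recent analyses of GNNs use PAC-Bayesian arguments \citep{yi2026} or optimal transport \citep{park2026} and involve different quantities.

\paragraph{Krylov Forms and Frame Bounds.}
The ingredients of our argument are known. \citet{defferrard2016} evaluate a polynomial filter by multiplying a matrix of basis responses by the coefficient vector. \citet[Section~4]{luan2019} write a graph convolution layer as a block Krylov matrix times a single weight matrix, in order to design architectures. Eq.~(\ref{eq:factor}) is that factorization in a general basis. Eq.~(\ref{eq:frame}) is the frame computation for graph filter banks of \citet{hammond2011}, and per-layer frame bounds have been multiplied to obtain Lipschitz constants of convolutional networks \citep{balan2017}. Our contribution is to observe that these facts account for all the spectral terms in the bounds of \citet{martirosyan2026}.

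\section{Preliminaries}

This section fixes the setting, which is that of \citet{martirosyan2026}.

\paragraph{Notation and Problem Setup.}
Let $\A$ be the normalized adjacency matrix of an undirected graph on a set $V$ of $n$ nodes. Let $\matU=[\bm u_1,\dots,\bm u_n]$ be an orthonormal eigenbasis of $\A$, with eigenvalues $\lambda_1,\dots,\lambda_n$. The input features are $\matH^{(0)}\in\reals^{n\times d_0}$, and their spectral energy at the $i$-th frequency is
\[
\mathcal E_0(\lambda_i)=\|\bm u_i^\top\matH^{(0)}\|_2^2 .
\]
Given real polynomials $P_0,\dots,P_K$, the generalized Vandermonde matrix $\matVp$ has rows $\bm v_i=(P_0(\lambda_i),\dots,P_K(\lambda_i))$, and $\|\matVp\|_{2,\infty}=\max_i\|\bm v_i\|_2$.

\paragraph{The Generalization Gap and Gaussian Complexity.}
A predictor is identified with its output vector $f\in\reals^n$. The nodes carry fixed labels $y_i$ and are split into a training set $V_L$ of size $m\ge1$ and a test set $V_U$ of size $u=n-m\ge1$. For a loss $\ell$, let $R_L(f)$ and $R_U(f)$ be the averages of $\ell(f_i,y_i)$ over these sets. The signed gap is $\Delta(f)=R_U(f)-R_L(f)$.

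\begin{definition}[FTGC]
For $\F\subseteq\reals^n$ and a standard Gaussian vector $\bm\xi\in\reals^n$,
\[
\G(\F)=\frac1n\,\mathbb E\sup_{f\in\F}\langle\bm\xi,f\rangle .
\]
\end{definition}

We write $\widehat\F=\{\matU^\top f: f\in\F\}$ for the Fourier image of $\F$.

\section{A Filter Bank Framework for Spectral GNNs}

An $L$-layer spectral GNN computes, for $l=0,\dots,L-1$,
\begin{equation}\label{eq:layer}
\matH^{(l+1)}=\sigma\big(g_{\vth^{(l)}}(\A)\,\matH^{(l)}\matW^{(l)}\big),
\qquad
g_{\vth}(\A)=\sum_{k=0}^K\theta_kP_k(\A),
\end{equation}
where $\sigma$ acts entrywise and $\matW^{(l)}\in\reals^{d_l\times d_{l+1}}$. Its output is $f=\matH^{(L)}$, with $d_L=1$. From now on, $\F$ is the set of outputs of the networks that satisfy
\[
\|\matW^{(l)}\|_2\le C_{W,l},\qquad \|\vth^{(l)}\|_2\le C_{\theta,l}\qquad(0\le l<L).
\]

\begin{definition}[Filter Bank]
For a matrix $\matX$ with $n$ rows and any number of columns, let
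\[
\T(\matX)=\big[\,P_0(\A)\matX,\ \dots,\ P_K(\A)\matX\,\big].
\]
\end{definition}

Let $\vth\otimes\matW$ be the matrix obtained by stacking $\theta_0\matW,\dots,\theta_K\matW$ vertically. Block multiplication gives
\begin{equation}\label{eq:factor}
g_{\vth}(\A)\,\matX\matW=\T(\matX)\,(\vth\otimes\matW).
\end{equation}
A layer therefore applies the linear map $\T$, which has no parameters, and then a dense layer with weight matrix $\vth^{(l)}\otimes\matW^{(l)}$, which does not involve the graph.

\section{Main Results: Complexity, Generalization and Stability}

\subsection{The Data-Dependent Complexity Bound}

We begin with the main theorem. We record the bound on the output norm as well, since the next subsection uses it.

\begin{restatable}[Data-Dependent FTGC Bound]{theorem}{mainbound}\label{thm:main}
Let $\sigma$ be $\alpha$-Lipschitz with $\sigma(0)=0$, and set
\[
\rho=\|\matVp\|_{2,\infty}^{L-1}\left(\prod_{l=0}^{L-1}\alpha C_{W,l}C_{\theta,l}\right)\left(\sum_{i=1}^n\|\bm v_i\|_2^2\,\mathcal E_0(\lambda_i)\right)^{1/2}.
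\]
Then $\|f\|_2\le\rho$ for every $f\in\F$, and
\[
\G(\F)=\G(\widehat\F)\le\frac{\rho}{\sqrt n}.
\]
\end{restatable}

The proof is in App.~\ref{app:main}. Each factor of $\rho$ has a direct meaning. The last is $\|\T(\matH^{(0)})\|_F$, the size of the input to the first dense layer. The middle one collects the $L$ dense layers. The first accounts for the $L-1$ copies of $\T$ between them.

The eigenvectors are needed only to evaluate norms of $\T$, and never pass through the activation. This is why the transformed activation and its lemma disappear, and why the upper bound does not depend on the invariance of the FTGC. The two estimates on the learnable filters are replaced by the equality $\|\vth\otimes\matW\|_2=\|\vth\|_2\|\matW\|_2$.

The proof uses nothing about $\vth\otimes\matW$ except its norm. It thus applies unchanged to layers $\sigma(\sum_kP_k(\A)\matH\matW_k)$ with a separate weight matrix for each order, provided the vertical stack of the $\matW_k$ in layer $l$ has spectral norm at most $C_{W,l}C_{\theta,l}$.

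\subsection{A Direct Generalization Bound}

Every network in $\F$ is within distance $\rho$ of the zero predictor. It is therefore enough to control the gap of that one predictor.

\begin{restatable}[Generalization Gap]{theorem}{gapbound}\label{thm:gap}
Let $\sigma$ and $\rho$ be as in Theorem~\ref{thm:main}, and let $\ell$ be $L_\ell$-Lipschitz in its first argument. For every split and every $f\in\F$,
\[
|\Delta(f)-\Delta(0)|\le L_\ell\,\rho\sqrt{\frac n{mu}} .
\]
Suppose also that the values $\ell(0,y_i)$ lie in an interval of length $C$, and that $V_L$ is a uniformly random $m$-subset of $V$. Then for $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\F$ satisfy
\[
R_U(f)\le R_L(f)+L_\ell\,\rho\sqrt{\frac n{mu}}+C\sqrt{\frac n{mu}\ln\frac1\delta}.
\]
\end{restatable}

The proof is in App.~\ref{app:gap}. For comparison, inserting Theorem~\ref{thm:main} into the gap theorem of \citet{martirosyan2026} gives
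\begin{equation}\label{eq:old}
R_U(f)\le R_L(f)+L_\ell\,\rho\sqrt{\frac\pi2}\,\frac{n^{3/2}}{mu}+C_1\frac{n\sqrt{\min\{m,u\}}}{mu}+C_2\sqrt{\frac n{mu}\ln\frac1\delta}
\end{equation}
for bounded losses, with unspecified constants $C_1,C_2$. We have displayed the factor $L_\ell$, which arises in passing from losses to predictors. They state it for classification and leave it implicit for regression.

Theorem~\ref{thm:gap} implies Eq.~(\ref{eq:old}) with $C_1=0$ and $C_2=C$. Its complexity term is smaller by the factor $\sqrt{\pi/2}\,n/\sqrt{mu}\ge\sqrt{2\pi}$. A term of the same order as ours could also be obtained from the TRC of a ball, with the parameter $p=mu/n^2$ of \citet{elyaniv2009}. Our derivation does not need that theory.

\subsection{Linear Networks and Worst-Case Stability}

Without activations, all $L$ copies of $\T$ can be applied to the input before any weights. The network is then a linear predictor on fixed features.

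\begin{restatable}[Deep Linear Networks]{theorem}{linearbound}\label{thm:linear}
If $\sigma$ is the identity, then
\[
\G(\F)\le\frac1n\left(\prod_{l=0}^{L-1}C_{W,l}C_{\theta,l}\right)\left(\sum_{i=1}^n\|\bm v_i\|_2^{2L}\,\mathcal E_0(\lambda_i)\right)^{1/2}.
\]
\end{restatable}

The proof is in App.~\ref{app:linear}. Applying our layer estimate to the difference of two inputs gives the stability bound, proved in App.~\ref{app:jacobian}.

\begin{restatable}[Jacobian Norm]{theorem}{jacobianbound}\label{thm:jacobian}
If $\sigma$ is $\alpha$-Lipschitz and differentiable, then the Jacobian $\mathcal J$ of the map $\mathrm{vec}(\matH^{(0)})\mapsto\mathrm{vec}(\matH^{(L)})$ satisfies
\[
\|\mathcal J\|_2\le\prod_{l=0}^{L-1}\big(\alpha C_{W,l}C_{\theta,l}\|\matVp\|_{2,\infty}\big).
\]
\end{restatable}

\section{Limitations}

We simplify the proof of Theorem~\ref{thm:main} but do not improve its constant. As in the original argument, only the radius of $\F$ is used, and this restricts what the gap bounds can certify. Cauchy--Schwarz gives $R_L(0)\le R_L(f)+L_\ell\,\rho/\sqrt m$ for every $f\in\F$. Hence neither Theorem~\ref{thm:gap} nor Eq.~(\ref{eq:old}) yields a high-probability risk bound below the training risk of the zero predictor. A sharper guarantee must use more information about the class, as Theorem~\ref{thm:linear} does.

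\section{Conclusions}

A spectral GNN is a sequence of dense layers, each preceded by the same fixed filter bank. In this form, the complexity and stability bounds of \citet{martirosyan2026} follow by computing norms of the filter bank. The associated generalization bound needs concentration for only one fixed predictor.

\appendix

\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section*{Appendix Organization and Notation}

App.~\ref{app:main} contains the whole proof of the main theorem. Apps.~\ref{app:gap}--\ref{app:jacobian} prove the other three statements and are not needed for it.

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Working row by row gives $\|\matX\matM\|_F\le\|\matX\|_F\|\matM\|_2$. Throughout, $B=\|\matVp\|_{2,\infty}$ and $c_l=\alpha C_{W,l}C_{\theta,l}$.

\section{Proof of Theorem~\ref{thm:main} (Data-Dependent FTGC Bound)}\label{app:main}

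\mainbound*

\begin{proof}
The row vector $\bm u_i^\top\T(\matX)$ consists of the blocks $P_k(\lambda_i)\,\bm u_i^\top\matX$, so its norm is $\|\bm v_i\|_2\|\bm u_i^\top\matX\|_2$. As the $\bm u_i$ form an orthonormal basis,
\begin{equation}\label{eq:frame}
\|\T(\matX)\|_F^2=\sum_{i=1}^n\|\bm v_i\|_2^2\,\|\bm u_i^\top\matX\|_2^2\le B^2\|\matX\|_F^2 .
\end{equation}
We have $|\sigma(t)|\le\alpha|t|$. Also $\|\vth\otimes\matW\|_2=\|\vth\|_2\|\matW\|_2$, because $(\vth\otimes\matW)\bm x$ has blocks $\theta_k\matW\bm x$. So Eqs.~(\ref{eq:layer}) and~(\ref{eq:factor}) give, for every layer,
\begin{equation}\label{eq:step}
\|\matH^{(l+1)}\|_F\le c_l\,\|\T(\matH^{(l)})\|_F .
\end{equation}
Alternating Eqs.~(\ref{eq:step}) and~(\ref{eq:frame}), we obtain
\[
\|f\|_2\le c_0\cdots c_{L-1}\,B^{L-1}\,\|\T(\matH^{(0)})\|_F=\rho,
\]
where the last step is the equality in Eq.~(\ref{eq:frame}). By Cauchy--Schwarz, $n\,\G(\F)\le\rho\,\mathbb E\|\bm\xi\|_2\le\rho\sqrt n$. Finally, $\G(\widehat\F)=\G(\F)$, since $\langle\bm\xi,\matU^\top f\rangle=\langle\matU\bm\xi,f\rangle$ and $\matU\bm\xi$ is standard Gaussian.
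\end{proof}

\section{Proof of Theorem~\ref{thm:gap} (Generalization Gap)}\label{app:gap}

\gapbound*

We use Hoeffding's inequality for sampling without replacement \citep[Theorems~2 and~4]{hoeffding1963}. Suppose $n$ numbers lie in an interval of length $C$ and have mean $\mu$, and let $\bar\mu$ be their mean over a uniformly random set of $s$ indices. Then each of $\bar\mu-\mu$ and $\mu-\bar\mu$ exceeds $C\sqrt{\ln(1/\delta)/(2s)}$ with probability at most $\delta$.

\begin{proof}
Let $a_i=1/u$ on $V_U$ and $a_i=-1/m$ on $V_L$, so that $\|\bm a\|_2^2=1/u+1/m=n/(mu)$. Then
\[
|\Delta(f)-\Delta(0)|=\Big|\sum_{i=1}^na_i\big(\ell(f_i,y_i)-\ell(0,y_i)\big)\Big|\le L_\ell\|\bm a\|_2\|f\|_2\le L_\ell\,\rho\sqrt{\frac n{mu}} .
\]
It remains to bound $\Delta(0)$. If $\mu$ is the mean of $\ell(0,y_i)$ over $V$, then $n\mu=mR_L(0)+uR_U(0)$, and therefore
\[
\Delta(0)=\frac nu\big(\mu-R_L(0)\big)=\frac nm\big(R_U(0)-\mu\big).
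\]
Let $s=\min\{m,u\}$ and $t=\max\{m,u\}\ge n/2$. Apply Hoeffding's inequality to the smaller of $V_L$ and $V_U$. With probability at least $1-\delta$,
\[
\Delta(0)\le\frac nt\,C\sqrt{\frac{\ln(1/\delta)}{2s}}\le C\sqrt{\frac n{st}\ln\frac1\delta}.
\]
This event does not depend on $f$, and $st=mu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear} (Deep Linear Networks)}\label{app:linear}

\linearbound*

\begin{proof}
By Eq.~(\ref{eq:factor}) and induction, $\matH^{(l)}=\T^l(\matH^{(0)})\matM_l$, where $\T^l$ is the $l$-fold iterate, $\matM_0=\bm I$, and $\matM_{l+1}=\vth^{(l)}\otimes(\matM_l\matW^{(l)})$. Thus $f=\bm Z\matM_L$, where $\bm Z=\T^L(\matH^{(0)})$ is fixed and $\matM_L$ is a vector of norm at most $D=\prod_lC_{W,l}C_{\theta,l}$. Hence
\[
n\,\G(\F)\le D\,\mathbb E\|\bm Z^\top\bm\xi\|_2\le D\big(\mathbb E\|\bm Z^\top\bm\xi\|_2^2\big)^{1/2}=D\,\|\bm Z\|_F .
\]
By the first sentence of the proof in App.~\ref{app:main}, each application of $\T$ multiplies $\|\bm u_i^\top\matX\|_2$ by $\|\bm v_i\|_2$. So $\|\bm Z\|_F^2=\sum_i\|\bm v_i\|_2^{2L}\mathcal E_0(\lambda_i)$.
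\end{proof}

\section{Proof of Theorem~\ref{thm:jacobian} (Jacobian Norm)}\label{app:jacobian}

\jacobianbound*

\begin{proof}
By Eq.~(\ref{eq:factor}), layer $l$ applies $\T$, then right multiplication by $\vth^{(l)}\otimes\matW^{(l)}$, then $\sigma$. In the Frobenius norm, these maps are Lipschitz with constants $B$ (by linearity and Eq.~(\ref{eq:frame})), $C_{W,l}C_{\theta,l}$ and $\alpha$. The network is therefore $\prod_l(c_lB)$-Lipschitz. This constant bounds the norm of its derivative in every unit direction, and so bounds $\|\mathcal J\|_2$.
\end{proof}

\end{document}
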